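\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rk}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PW}{\mathrm{PW}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{Chebyshev Polynomials of the Second Kind\\ and the Direct Cauchy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $t_N$ and $u_N$ be the least $L_\infty$- and $L_1$-norms of a monic polynomial of degree $N$ on a compact set $K\subset\bR$ of positive capacity. Widom's extremal problem describes $t_N$ asymptotically, under hypotheses on $K$. We show that it gives $u_N$ exactly, for all $N$ and all such $K$. This yields the sharp inequality $u_{N-1}\le 4\cp(K)^N$, a closed form on finite unions of intervals, and $N$th root asymptotics for bounded, compactly supported weights.
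Our main theorem concerns sets that are regular for the Dirichlet problem. Such a set satisfies the Parreau--Widom condition if and only if $u_{N-1}/t_N$ stays away from zero on a set of degrees of positive upper density. It satisfies this condition and the Direct Cauchy Theorem if and only if, for each $\eps>0$, the ratio exceeds $2-\eps$ on a set of positive upper density. No arithmetic assumption on harmonic measures is made.
\end{abstract}

\section{Introduction}

Throughout, $K$ is a compact subset of $\bR$ with logarithmic capacity $\cp(K)>0$. Its Chebyshev polynomials of the first and second kind, $\mathcal T_N^K$ and $\mathcal U_N^K$, are real monic polynomials attaining
\begin{equation}
t_N=\min_{P(x)=x^N+\cdots}\ \max_{K}|P|,
\qquad
u_N=\min_{P(x)=x^N+\cdots}\ \int_K|P(x)|\,dx .
\end{equation}
On an interval, $u_{N-1}=2t_N$. We ask what remains of this identity on other sets.

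Let $\Omega=(\bC\cup\{\infty\})\setminus K$, and let $G$ be its Green function with pole at $\infty$. The set $K$ is \emph{regular} if $G$ tends to zero at every point of $K$. A regular set is a \emph{Parreau--Widom set} if
\begin{equation}
\PW:=\sum_{\nabla G(c)=0}G(c)<\infty .
\end{equation}
A multivalued analytic function on $\Omega$ with single-valued modulus is called \emph{multiplicative}. Its monodromy is a character of $\pi_1(\Omega)$, and the characters form a compact metrizable abelian group $\Gamma$. The zero function is allowed to have any character. The \emph{Green character} $\chi$ is the character of the function $B$ given by $|B|=e^{-G}$ and $B(z)\sim\cp(K)/z$ at $\infty$. Widom's extremal problem \cite{W69,W71} is to find
\begin{equation}\label{defA}
A(\alpha)=\max\{|f(\infty)|:\ f\text{ has character }\alpha,\ |f|\le1\text{ on }\Omega\}.
\end{equation}
The function $A:\Gamma\to[0,1]$ is upper semicontinuous by Montel's theorem. Multiplication of functions and the maximum principle give
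\begin{equation}\label{propA}
A(\alpha\beta)\ge A(\alpha)A(\beta),\qquad A(\alpha)=1\iff\alpha=1 .
\end{equation}

For the first kind, one always has $t_N\ge2\cp(K)^N$ for $N\ge 1$ \cite{Sch}. On a Parreau--Widom set, by \cite{W71} and \cite{CSZ} respectively,
\begin{equation}\label{TW}
A\ge e^{-\PW}\qquad\text{and}\qquad t_N\le2e^{\PW}\cp(K)^N .
\end{equation}
A Parreau--Widom set satisfies the \emph{Direct Cauchy Theorem} (DCT) if Cauchy's formula holds for all functions of the Smirnov class of $\Omega$ with integrable boundary values on both sides of $K$. This can fail \cite{Has,Y11}. We use the property only through a theorem of Hayashi and Hasumi \cite{Has,Hay}: for a Parreau--Widom set,
\begin{equation}\label{HH}
\text{DCT holds}\iff A\text{ is continuous on }\Gamma .
\end{equation}
Christiansen, Simon, Yuditskii, and Zinchenko \cite{CSYZ} proved that every Parreau--Widom set with DCT satisfies
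\begin{equation}\label{SW}
t_N\,A(\chi^N)\sim2\cp(K)^N\qquad(N\to\infty).
\end{equation}
They also obtained converses: bounded ratios $t_N/\cp(K)^N$ force the Parreau--Widom condition, and almost periodicity of $1/A(\chi^N)$ forces DCT. Both converses assume that the powers of $\chi$ are dense in $\Gamma$, which is a rational independence condition on harmonic measures. Alpan and Zinchenko \cite[Corollary 3.7]{AZ} recently removed this assumption from the first converse. We know of no such result for DCT, a property with no evident geometric meaning, see \cite[Section 2]{Rev}.

Less is known about the second kind. On $L$ intervals, Akhiezer and Krein (see \cite[Chapter VIII]{KN}) and Peherstorfer \cite{Peh} reduced the problem to $2^{L-1}$ moment problems. Yuditskii \cite{Y14} found the minimum in an analogous problem for entire functions, assuming DCT. Foucart and Lasserre \cite{FL} compute $t_N$ and approximate $u_N$ on unions of intervals by semidefinite programming. Their parallel treatment of the two numbers is our starting point.

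In Section \ref{S2} we show that the counterpart of \eqref{SW} for the second kind is an identity, in which $\chi^N$ is replaced by $\chi^{-N}$ and nothing more is assumed about $K$:
\begin{equation}\label{exact}
u_{N-1}=4\cp(K)^NA(\chi^{-N}),\qquad N\ge1 .
\end{equation}
The argument extends Pommerenke's computation \cite{Pom} of the analytic capacity of a real set, which is the case $N=1$. We deduce lower bounds for the capacity and determine their limit. These consequences are real-line counterparts of results of Ransford \cite{Ran} on least squares with respect to area.

Our main result, proved in Section \ref{S4}, concerns the number
\begin{equation}\label{kappa}
\kappa(K)=\sup\big\{c\ge0:\ \{N:u_{N-1}\ge2c\,t_N\}\text{ has positive upper density}\big\},
\end{equation}
whose definition involves polynomials only. It lies in $[0,1]$, and for regular $K$ we prove that
\begin{align*}
\kappa(K)>0&\iff K\text{ is a Parreau--Widom set},\\
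\kappa(K)=1&\iff K\text{ is a Parreau--Widom set with DCT}.
\end{align*}
The second converse of \cite{CSYZ} also follows without rational independence. The key step, taken in Section \ref{S3}, is that both properties are decided by the values of $A$ on the closed subgroup generated by $\chi$, however small this subgroup is.

\section{Chebyshev polynomials of the second kind}\label{S2}

Fix $N\ge1$. The number $u_{N-1}$ is the distance in $L_1(K)$ from $x^{N-1}$ to the polynomials of lower degree. By the Hahn--Banach theorem,
\begin{equation}\label{dual}
u_{N-1}=\max\Big\{\int_Kf(x)x^{N-1}dx:\ -1\le f\le1,\ \int_Kf(x)x^kdx=0\text{ for }0\le k<N-1\Big\}.
\end{equation}
To a measurable $f:K\to[-1,1]$ we attach its Cauchy transform
\[
C_f(z)=\int_K\frac{f(x)}{z-x}\,dx ,
\]
whose coefficient of $z^{-k-1}$ at infinity is $\int_Kf(x)x^kdx$. In the upper half-plane, $-\pi^{-1}\im C_f$ is the Poisson integral of $f$. Hence $g=C_f$ is analytic on $\Omega$ and satisfies
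\begin{equation}\label{strip}
g(\infty)=0,\qquad g(\bar z)=\overline{g(z)},\qquad|\im g|<\pi .
\end{equation}
Conversely, let $g$ be analytic on $\Omega$ and satisfy \eqref{strip}. In the upper half-plane, the bounded harmonic function $-\pi^{-1}\im g$ is the Poisson integral of
\begin{equation}\label{inv}
f(x)=-\pi^{-1}\im g(x+i0).
\end{equation}
This $f$ is bounded by one and vanishes off $K$. The difference $g-C_f$ is real-valued and vanishes at infinity, so $g=C_f$.

The map $w\mapsto\tanh(w/4)=w/4+O(w^3)$ sends the strip $|\im w|<\pi$ conformally onto the unit disk and commutes with conjugation. Substituting $F=\tanh(C_f/4)$ in \eqref{dual} therefore gives
\begin{equation}\label{schur}
\frac{u_{N-1}}4=\max\big\{|c|:\ F\text{ analytic on }\Omega,\ |F|\le1,\ F(z)=cz^{-N}+O(z^{-N-1})\big\}.
\end{equation}
We have dropped the condition $F(\bar z)=\overline{F(z)}$, since one can rotate $F$ to make $c\ge0$ and then average $F(z)$ with $\overline{F(\bar z)}$.

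If $F\not\equiv0$ is admissible in \eqref{schur}, then $-N^{-1}\log|F|$ is nonnegative, superharmonic, and at least $\log|z|-O(1)$ near infinity. The Green function is the smallest such function, so $|F|\le|B|^N$. Thus $F\mapsto F/B^N$ is a bijection between the functions admissible in \eqref{schur} and those admissible in \eqref{defA} for $\alpha=\chi^{-N}$. The modulus of $F/B^N$ at infinity is $|c|/\cp(K)^N$. In view of \eqref{propA}, we have proved the following.

\begin{thm}\label{Texact}
The identity \eqref{exact} holds for every compact $K\subset\bR$ of positive capacity. In particular, for $M,N\ge1$,
\begin{equation}\label{polya}
u_{N-1}\le4\cp(K)^N\qquad\text{and}\qquad 4\,u_{M+N-1}\ge u_{M-1}\,u_{N-1}.
\end{equation}
The first inequality is an equality if and only if $\chi^N=1$.
\end{thm}

\begin{rk}
The two kinds thus enclose the capacity at every degree:
\[
(u_{N-1}/4)^{1/N}\le\cp(K)\le(t_N/2)^{1/N}.
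\]
On a Parreau--Widom set, \eqref{TW} shows that the two ends are within a factor $e^{2\PW/N}$ of each other. The relaxations of \cite{FL} bound $u_{N-1}$ from below, so they give lower bounds for the capacity too.

No universal bound $\min\|P\|_{L_p(K)}\le C\cp(K)^{N+1/p}$ holds when $1<p<\infty$. Indeed, take $N=1$ and $K=[-1,-1+\eta]\cup[1-\eta,1]$. As $\eta\to0$, the minimum is of order $\eta^{1/p}$, while the capacity is of order $\eta^{1/2}$.
\end{rk}

The same argument produces the polynomial itself when $K=\bigcup_{\ell=1}^L[a_\ell,b_\ell]$ with $a_1<b_1<\dots<a_L<b_L$. For $1\le j<L$, let $\omega_j$ be the harmonic measure of $K\cap[a_{j+1},\infty)$ in $\Omega$, extended continuously to $K$. Let $G(\cdot,y)$ be the Green function with pole at $y$, taken to be zero if $y\in K$. Put $R(z)=\prod_\ell(z-a_\ell)(z-b_\ell)$, with $\sqrt{R(z)}\sim z^L$ at infinity.

\begin{thm}
For such a set $K$ and for $N\ge0$, there are points $y_\ell\in[b_\ell,a_{\ell+1}]$, $1\le\ell<L$, with
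\begin{equation}\label{jac}
(N+1)\,\omega_j(\infty)+\sum_\ell\omega_j(y_\ell)\in\mathbb Z,\qquad1\le j<L .
\end{equation}
Given any such points, put $c=\cp(K)^{N+1}\exp(-\sum_\ell G(y_\ell))$. There is a single-valued analytic function $F$ on $\Omega$ with $F(z)\sim cz^{-N-1}$ and $-\log|F|=(N+1)G+\sum_\ell G(\cdot,y_\ell)$. One has $u_N=4c$, and a Chebyshev polynomial of the second kind is
\begin{equation}\label{closed}
\mathcal U_N^K(z)=c\,\frac{\prod_\ell(z-y_\ell)}{\sqrt{R(z)}}\Big(\frac1{F(z)}-F(z)\Big).
\end{equation}
\end{thm}

\begin{proof}
We have $\omega_j(a_{\ell+1})-\omega_j(b_\ell)=\delta_{j\ell}$. After identifying the ends of each gap, the map $(y_\ell)\mapsto(\sum_\ell\omega_j(y_\ell)\bmod1)_j$ is therefore a map of tori that induces the identity on fundamental groups. It has degree one, so it is onto and \eqref{jac} is solvable.

Along a loop separating $K\cap[a_{j+1},\infty)$ from the rest of $K$, the harmonic conjugate of $G(\cdot,y)$ has period $2\pi\omega_j(y)$ modulo $2\pi$. Thus \eqref{jac} says that $F$ is single-valued. The value of $c$ comes from the symmetry $G(\infty,y)=G(y)$. Since $|F|$ is symmetric about $\bR$ and $c>0$, we have $F(\bar z)=\overline{F(z)}$.

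Let $U$ be the right-hand side of \eqref{closed}, and write $Q(z)=\prod_\ell(z-y_\ell)/\sqrt{R(z)}$. The function $U$ is analytic on $\bC\setminus K$, and $U(z)\sim z^N$. At interior points $x$ of $K$, we have $Q(x+i0)=-i|Q(x)|$, while $F$ has continuous unimodular boundary values by reflection. Hence
\begin{equation}\label{bdry}
U(x+i0)=-2c\,|Q(x)|\,\im F(x+i0).
\end{equation}
This is real, so $U$ continues analytically across the interior of $K$. At an endpoint $e$ we have $U(z)=O(|z-e|^{-1/2})$, and the singularity is removable. Thus $U$ is a real monic polynomial of degree $N$.

The function $g=4\artanh F$ satisfies \eqref{strip}, and $\im g(x+i0)=\pi\sgn\im F(x+i0)$ almost everywhere on $K$. By \eqref{inv} and \eqref{bdry}, $g=C_{\sgn U}$. As $g(z)\sim4cz^{-N-1}$, we obtain $\int_KP\sgn U=4c$ for every monic $P$ of degree $N$. Therefore $\int_K|P|\ge4c=\int_K|U|$.
\end{proof}

We now allow a weight. The capacity of a bounded Borel set is the supremum of the capacities of its compact subsets. Ullman's \emph{minimal carrier capacity} (see \cite{StT}) of a bounded Borel set $E\subset\bR$ is
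\[
c_*(E)=\inf\{\cp(E'):\ E'\subseteq E\text{ Borel},\ |E\setminus E'|=0\}.
\]

\begin{thm}
Let $v\ge0$ be a bounded Borel function on $\bR$ with compact support, and suppose that $E=\{v>0\}$ has positive measure. Let $P_N$ minimize $\int|P|v$ among monic polynomials of degree $N$. Then
\[
\lim_{N\to\infty}\Big(\int|P_N|\,v\Big)^{1/N}=c_*(E),
\]
and the normalized zero counting measures $\nu_N$ of $P_N$ converge weakly.
\end{thm}

\begin{proof}
The first inequality in \eqref{polya} extends to every bounded Borel set $E'$ of positive measure. To see this, exhaust $E'$ up to a null set by increasing compact sets $K_m$ of positive measure. Their minimizers are bounded in $L_1(K_1)$, so a subsequence converges, and Fatou's lemma applies. Consequently $c_*:=c_*(E)\ge|E|/4>0$, and $\int|P_N|v\le4\|v\|_\infty c_*^{N+1}$.

The zeros of $P_N$ lie in the convex hull $I$ of the support of $v$, since otherwise projecting them onto $I$ would decrease the integral. Consider a subsequence along which $(\int|P_N|v)^{1/N}\to c$ and $\nu_N\to\nu$, and put $p_\nu(z)=\int\log|z-t|\,d\nu(t)$. For each $c'>c$, the series $\sum(c')^{-N}\int|P_N|v$ over this subsequence converges. Hence $\limsup N^{-1}\log|P_N|\le\log c$ almost everywhere on $E$. By the lower envelope theorem \cite[Theorem I.6.9]{SaT}, this upper limit equals $p_\nu$ outside a set of capacity zero. Therefore $c>0$, and $p_\nu\le\log c$ on a Borel set $E'\subseteq E$ of full measure.

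If $S\subseteq E'$ is compact with positive capacity and Green function $G_S$, the maximum principle gives
\begin{equation}\label{dom}
G_S-p_\nu+\log c\ge0\qquad\text{on }\bC\setminus S .
\end{equation}
At infinity this reads $\cp(S)\le c$. Thus $c\ge\cp(E')\ge c_*$, which proves the first assertion.

Let $\nu$ and $\nu'$ be two limit points of $(\nu_N)$. Both potentials are at most $\log c_*$ on a common subset of $E$ of full measure. This subset contains compact sets $S_m$ with $\cp(S_m)\to c_*$. For $S=S_m$ and $c=c_*$, the left-hand side of \eqref{dom} is harmonic outside $I$, and its value at infinity tends to zero. Harnack's inequality gives $G_{S_m}\to p_\nu-\log c_*$ outside $I$. The same holds for $\nu'$. Hence $p_\nu=p_{\nu'}$ outside a set of area zero, and $\nu=\nu'$.
\end{proof}

\section{Powers of the Green character}\label{S3}

From now on $K$ is regular, and $\PW$ may be infinite. Let $H$ be the closure of $\{\chi^n:n\in\mathbb Z\}$ in $\Gamma$, with Haar probability measure $d\beta$. By Weyl's theorem, each of the sequences $(\chi^n)_{n\ge1}$ and $(\chi^{-n})_{n\ge1}$ is equidistributed in $H$.

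Let $\eps>0$ range over the noncritical values of $G$. The domains $\Omega_\eps=\{G>\eps\}$ exhaust $\Omega$, and each is bounded by finitely many disjoint analytic curves. The Green function of $\Omega_\eps$ is $G-\eps$. Its Green character is therefore the restriction of $\chi$, and the sum of its critical values is
\[
\PW_\eps=\sum_{\nabla G(c)=0}\max\{G(c)-\eps,0\},
\]
which increases to $\PW$ as $\eps\downarrow0$. Each component of the complement of $\Omega_\eps$ meets $K$, by the maximum principle. So the first homology group of $\Omega_\eps$ injects into that of $\Omega$, and every character of $\Omega_\eps$ is the restriction of an element of $\Gamma$. We regard functions of the characters of $\Omega_\eps$ as functions on $\Gamma$.

Let $\mathcal H^p_\eps(\alpha)$ be the Hardy space of multiplicative functions on $\Omega_\eps$ with character $\alpha$. Its norm is the $L_p$-norm of the boundary values with respect to harmonic measure at infinity. Let $m_{p,\eps}(\alpha)\le1$ be the maximum of $|f(\infty)|$ on its unit ball. We rely on Widom's duality theorem for finitely connected domains \cite{W71}, see also \cite[Chapter V]{Has}.

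\begin{prop}\label{Pdual}
Let $\delta_\eps$ be the character of the Blaschke product on $\Omega_\eps$ whose zeros are the critical points of $G$ in $\Omega_\eps$. If $1\le p\le\infty$ and $1/p+1/q=1$, then
\[
m_{p,\eps}(\alpha)\,m_{q,\eps}(\delta_\eps\alpha^{-1})=e^{-\PW_\eps}\qquad\text{for every character }\alpha .
\]
\end{prop}

Each $m_{p,\eps}$ is upper semicontinuous by a normal families argument. The proposition then shows that it is continuous and at least $e^{-\PW_\eps}$. We write
\[
A_\eps=m_{\infty,\eps},\qquad k_\eps=m_{2,\eps}^2 .
\]
Restricting a function to a smaller domain does not increase its norm, so $A_\eps$ and $k_\eps$ decrease as $\eps\downarrow0$. Montel's theorem gives $A_\eps\downarrow A$. Multiplying extremal functions gives
\begin{equation}\label{mult}
k_\eps(\alpha\beta)\ge A_\eps(\beta)^2\,k_\eps(\alpha),\qquad\text{and in particular}\qquad k_\eps\ge A_\eps^2 .
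\end{equation}

Volberg and Yuditskii \cite{VY} studied the failure of DCT by means of Haar measure on all of $\Gamma$. What we need is that $\log k_\eps$ has the same mean on \emph{every coset} of $H$. This is suggested by the theta function formulas for Szeg\H{o} kernels in \cite{Fay}, but it has a direct proof.

\begin{prop}\label{Pmean}
For every $\alpha\in\Gamma$,
\[
\int_H\log k_\eps(\alpha\beta)\,d\beta=-\PW_\eps .
\]
\end{prop}

\begin{proof}
Denote the integral by $J(\alpha)$. It is a continuous function of the restriction of $\alpha$ to $\Omega_\eps$. Let $h_1,\dots,h_s$ be the harmonic measures of all but one of the boundary curves of $\Omega_\eps$.

Fix a finite point $x\in\Omega_\eps$. Let $k_\eps^x(\alpha)$ be the maximum of $|f(x)|^2$ on the unit ball of $\mathcal H^2_\eps(\alpha)$. This is bounded above, uniformly in $\alpha$, by Harnack's inequality. It is also bounded away from zero. Indeed, the period matrix of the conjugates of the $h_j$ is invertible, so every character belongs to a function of modulus $\exp(\sum\lambda_jh_j)$, with $(\lambda_j)$ in a fixed bounded set.

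Let $B_x$ and $B_\infty$ be the Blaschke factors of $\Omega_\eps$ vanishing at $x$ and at $\infty$, with characters $\chi_x$ and $\chi$. We compute the Gram determinant of the two functionals of evaluation at $\infty$ and at $x$ on $\mathcal H^2_\eps(\alpha)$. It does not depend on the choice of branches. It equals the squared norm of either functional, times the squared norm of the other one restricted to the kernel of the first. The two kernels are $B_\infty\mathcal H^2_\eps(\alpha\chi^{-1})$ and $B_x\mathcal H^2_\eps(\alpha\chi_x^{-1})$, and multiplication by a Blaschke factor is isometric. Therefore
\[
k_\eps(\alpha)\,|B_\infty(x)|^2\,k_\eps^x(\alpha\chi^{-1})
=k_\eps^x(\alpha)\,|B_x(\infty)|^2\,k_\eps(\alpha\chi_x^{-1}).
\]
The symmetry of the Green function gives $|B_\infty(x)|=|B_x(\infty)|\neq0$, so that
\begin{equation}\label{cob}
\frac{k_\eps(\alpha\chi_x^{-1})}{k_\eps(\alpha)}=\frac{k_\eps^x(\alpha\chi^{-1})}{k_\eps^x(\alpha)} .
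\end{equation}
Replace $\alpha$ by $\alpha\chi^{-n}$, take logarithms, and average over $1\le n\le N$. The right-hand side telescopes to $O(1/N)$. By equidistribution, $J(\alpha\chi_x^{-1})=J(\alpha)$.

The characters $\chi_x$ generate a dense subgroup of the character group of $\Omega_\eps$. Otherwise they would all be trivial on some nonzero homology class. This would mean that $\sum n_jh_j(x)\in\mathbb Z$ for all $x$, with integers $n_j$ not all zero, which is impossible for a nonconstant continuous function. Hence $J$ is constant. Finally, Proposition \ref{Pdual} with $p=2$ and the invariance of $d\beta$ under inversion give $J(\alpha)+J(\delta_\eps\alpha^{-1})=-2\PW_\eps$.
\end{proof}

We also need a converse to \eqref{mult}.

\begin{lem}\label{Lfac}
For every $\alpha\in\Gamma$, one has $A_\eps(\alpha)^2\ge\min_{\gamma\in\Gamma}k_\eps(\alpha\gamma)/k_\eps(\gamma)$.
\end{lem}

\begin{proof}
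Let $f$ be extremal for $m_{1,\eps}(\delta_\eps\alpha^{-1})$. Write $f=f_1f_2$, where $f_1$ is the outer function with boundary modulus $|f|^{1/2}$. Both factors are multiplicative and lie in the unit balls of their spaces $\mathcal H^2_\eps$. If $f_1$ has character $\gamma$, then Proposition \ref{Pdual} with $p=2$ gives
\[
m_{1,\eps}(\delta_\eps\alpha^{-1})^2\le k_\eps(\gamma)\,k_\eps(\delta_\eps\alpha^{-1}\gamma^{-1})
=e^{-2\PW_\eps}\frac{k_\eps(\gamma)}{k_\eps(\alpha\gamma)} .
\]
By the same proposition with $p=\infty$, the left-hand side is $e^{-2\PW_\eps}/A_\eps(\alpha)^2$.
\end{proof}

We can now pass from the subgroup $H$ to the whole group $\Gamma$.

\begin{thm}\label{TH}
Let $K\subset\bR$ be a regular compact set.
\begin{enumerate}
\item[(a)] If $A>0$ on a subset of $H$ of positive Haar measure, then $K$ is a Parreau--Widom set.
\item[(b)] If the restriction of $A$ to $H$ is continuous at $1$, then $K$ is a Parreau--Widom set with DCT.
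\end{enumerate}
\end{thm}

\begin{proof}
Let $k=\lim_{\eps\downarrow0}k_\eps$. As a decreasing limit of continuous functions, $k$ is upper semicontinuous. By \eqref{mult}, Proposition \ref{Pmean}, and monotone convergence,
\begin{equation}\label{lim}
A^2\le k\le1,\qquad k(\alpha\beta)\ge A(\beta)^2k(\alpha),\qquad\int_H\log k(\alpha\beta)\,d\beta=-\PW .
\end{equation}

(a) For some $c>0$, the closed set $S=\{\beta\in H:A(\beta)\ge c\}$ has positive measure. The convolution $1_S*1_S$ is continuous and not identically zero, so the product set $SS$ contains a nonempty open subset $O$ of $H$. By \eqref{propA}, $A\ge c^2$ on $O$. Finitely many translates $\chi^nO$ with $n\ge0$ cover $H$. Moreover $A(\chi)>0$, because $zB(z)$ is bounded and nonzero at infinity. A second use of \eqref{propA} gives $\inf_HA>0$, and \eqref{lim} with $\alpha=1$ yields $\PW<\infty$.

(b) By (a), $\PW<\infty$, so $k\ge e^{-2\PW}$. For $\alpha\in\Gamma$, define $\psi_\alpha(\beta)=\log k(\alpha\beta)$ on $H$. By \eqref{lim},
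\[
|\psi_\alpha(\beta\beta')-\psi_\alpha(\beta)|\le-2\log\min\{A(\beta'),A(\beta'^{-1})\},
\]
and the right-hand side tends to zero as $\beta'\to1$ in $H$. The family $(\psi_\alpha)_{\alpha\in\Gamma}$ is thus bounded and equicontinuous.

Let $\alpha_m\to\alpha$ in $\Gamma$, and let $\psi$ be the uniform limit of a subsequence of $(\psi_{\alpha_m})$. Upper semicontinuity of $k$ gives $\psi\le\psi_\alpha$. Both functions are continuous, and both have integral $-\PW$. They are therefore equal. By the Arzel\`a--Ascoli theorem, the whole sequence $\psi_{\alpha_m}$ converges to $\psi_\alpha$. Evaluating at $\beta=1$ shows that $k$ is continuous on $\Gamma$.

By Dini's theorem, $k_\eps\to k$ uniformly. We may then pass to the limit in Lemma \ref{Lfac} and obtain
\[
A(\alpha)^2\ge\min_{\gamma\in\Gamma}\frac{k(\alpha\gamma)}{k(\gamma)} .
\]
The right-hand side tends to one as $\alpha\to1$ in $\Gamma$. So $A$ is continuous at $1$, and by \eqref{propA} it is continuous everywhere. Now \eqref{HH} gives DCT.
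\end{proof}

\section{Comparison of the two kinds}\label{S4}

For $N\ge1$, we normalize the two Chebyshev numbers by
\[
X_N=\frac{2\cp(K)^N}{t_N},\qquad Y_N=\frac{u_{N-1}}{4\cp(K)^N},\qquad\text{so that}\qquad X_NY_N=\frac{u_{N-1}}{2t_N}.
\]
Both $X_N$ and $Y_N$ lie in $[0,1]$. The next lemma shows that the first kind gives information about $A$ at a character, and the second kind at its inverse. Together they will control $A$ on a full neighborhood of $1$ in $H$.

\begin{lem}\label{Lboth}
For every $N\ge1$,
\begin{equation}\label{XY}
X_N\le(1+e^{-2N\eps})A_\eps(\chi^N),\qquad Y_N\le A_\eps(\chi^{-N}).
\end{equation}
Consequently, if $N_m\to\infty$ and $\chi^{N_m}\to\beta$, then
\[
\limsup_m X_{N_m}\le A(\beta)\qquad\text{and}\qquad\limsup_m Y_{N_m}\le A(\beta^{-1}).
\]
\end{lem}

\begin{proof}
The bound on $Y_N$ follows from Theorem \ref{Texact}. Let $T=\mathcal T_N^K/t_N$, and let $G_0$ be the Green function for $[-1,1]$, extended by zero. The function $G_0\circ T$ is continuous and subharmonic on $\bC$, vanishes on $K$, and equals $N\log|z|+O(1)$ at infinity. It is therefore at most $NG$. Since $|w|\le\cosh G_0(w)$, we get $|T|\le\cosh(NG)$. Thus $|TB^N|\le(1+e^{-2N\eps})/2$ on $\Omega_\eps$. The function $TB^N$ has character $\chi^N$ and modulus $X_N/2$ at infinity, which gives the bound on $X_N$. For the last assertion, use the continuity of $A_\eps$ and then let $\eps\downarrow0$.
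\end{proof}

\begin{thm}\label{Tmain}
Let $K\subset\bR$ be a regular compact set, and let $\kappa(K)$ be given by \eqref{kappa}.
\begin{enumerate}
\item[(i)] If $K$ is not a Parreau--Widom set, then $\kappa(K)=0$. In fact, for each $c>0$, the sets $\{N:X_N\ge c\}$ and $\{N:Y_N\ge c\}$ both have density zero.
\item[(ii)] If $K$ is a Parreau--Widom set without DCT, then $e^{-2\PW}\le\kappa(K)<1$.
\item[(iii)] If $K$ is a Parreau--Widom set with DCT, then $\kappa(K)=1$.
\end{enumerate}
In all three cases, with the value $+\infty$ allowed,
\begin{equation}\label{cesaro}
\PW\le\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\log\frac{2t_n}{u_{n-1}}\le\sup_{n\ge1}\,\log\frac{2t_n}{u_{n-1}}\le2\,\PW .
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal N$ be a set of degrees with upper density $d>0$. Let $S\subseteq H$ be the closed set of cluster points of the sequence $(\chi^N)_{N\in\mathcal N}$. If $\varphi\ge0$ is continuous on $H$ and equals one near $S$, then $\varphi(\chi^N)=1$ for all large $N\in\mathcal N$. Equidistribution gives $\int_H\varphi\ge d$. By outer regularity, $S$ has Haar measure at least $d$.

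(i) If $X_N\ge c$ on such a set $\mathcal N$, then $A\ge c$ on $S$ by Lemma \ref{Lboth}. If $Y_N\ge c$ on $\mathcal N$, then $A\ge c$ on $S^{-1}$. In either case Theorem \ref{TH}(a) makes $K$ a Parreau--Widom set.

(ii) By \eqref{TW} and \eqref{exact}, $X_N\ge e^{-\PW}$ and $Y_N\ge e^{-\PW}$ for all $N$. This gives the lower bound on $\kappa(K)$ and the last inequality in \eqref{cesaro}.

Suppose that $\kappa(K)=1$, and let $0<c<1$. On a set $\mathcal N$ of positive upper density we have $X_NY_N\ge c$, and hence both $X_N\ge c$ and $Y_N\ge c$. So $A\ge c$ on $S\cup S^{-1}$, and $A\ge c^2$ on $SS^{-1}$ by \eqref{propA}. The set $SS^{-1}$ is a neighborhood of $1$ in $H$, since the continuous function $1_S*1_{S^{-1}}$ is positive at $1$. As $c$ is arbitrary, the restriction of $A$ to $H$ is continuous at $1$. Theorem \ref{TH}(b) gives DCT, a contradiction.

(iii) By \eqref{SW} and \eqref{exact}, $X_NY_N-A(\chi^N)A(\chi^{-N})\to0$. By \eqref{HH}, the function $\beta\mapsto A(\beta)A(\beta^{-1})$ is continuous, and it equals one at $1$. The sequence $(\chi^N)$ visits each neighborhood of $1$ with positive lower density. Hence $\kappa(K)=1$.

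It remains to prove the first inequality in \eqref{cesaro}. By \eqref{XY} and \eqref{mult},
\[
\log(X_nY_n)\le e^{-2n\eps}+\tfrac12\log k_\eps(\chi^n)+\tfrac12\log k_\eps(\chi^{-n}).
\]
By equidistribution and Proposition \ref{Pmean}, the averages of the right-hand side tend to $-\PW_\eps$. Letting $\eps\downarrow0$ finishes the proof.
\end{proof}

\begin{rk}
Both constants in \eqref{cesaro} are sharp. For $K=[-1,-a]\cup[a,1]$ with $0<a<1$, one has $\chi^2=1$ and $A(\chi)=Y_1=\sqrt{(1-a)/(1+a)}=e^{-\PW}$. Thus $X_NY_N$ tends to $1$ along even degrees and to $e^{-2\PW}$ along odd degrees.
\end{rk}

We end with the converse to almost periodicity. A real sequence is \emph{almost periodic} if it has the form $\Phi(\tau^N)$, where $\tau$ belongs to a compact metrizable abelian group and $\Phi$ is a continuous real function on that group. The implication from (c) to (a) below was proved in \cite{CSYZ} under the assumption $H=\Gamma$.

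\begin{cor}
For a regular compact set $K\subset\bR$, the following are equivalent:
\begin{enumerate}
\item[(a)] $K$ is a Parreau--Widom set with DCT;
\item[(b)] the sequence $(Y_N)_{N\ge0}$, with $Y_0=1$, is almost periodic;
\item[(c)] the sequence $(A(\chi^N))_{N\ge0}$ is almost periodic;
\item[(d)] $\limsup X_N=1$, and $X_N$ differs by $o(1)$ from an almost periodic sequence.
\end{enumerate}
\end{cor}

\begin{proof}
Assertion (a) implies the other three by \eqref{HH}, \eqref{SW}, and \eqref{exact}. Conversely, let $\Phi(\tau^N)$ be the almost periodic sequence in (b), (c), or (d). Put $\sigma=-1$ in case (b), and $\sigma=1$ otherwise. Let $\widetilde H$ be the closed group generated by $(\chi,\tau)$. Every point $(\beta,\theta)\in\widetilde H$ is a limit of powers $(\chi^{N_m},\tau^{N_m})$ with $N_m\to\infty$. Lemma \ref{Lboth}, or the upper semicontinuity of $A$ in case (c), therefore gives
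\[
\Phi(\theta)\le A(\beta^\sigma)\qquad\text{for all }(\beta,\theta)\in\widetilde H .
\]
In each case $\Phi(\theta)=1$ at some point of $\widetilde H$, and \eqref{propA} forces $\beta=1$ there. The projection $\widetilde H\to H$ is a surjective homomorphism of compact groups, so it is open. For $c<1$, it maps $\{(\beta,\theta):\Phi(\theta)>c\}$ onto a neighborhood of $1$ in $H$, on which $A(\beta^\sigma)>c$. Theorem \ref{TH}(b) now gives (a).
\end{proof}

\end{document}
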